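\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\CC{\mathbb C}
\newcommand\PP{\mathbb P}
\newcommand\OO{\mathcal O}
\newcommand\FF{\mathcal F}
\newcommand\diag{\operatorname{diag}}
\newcommand\adj{\operatorname{adj}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Identifying invariable sites from three sequences: rational formulas and elliptic exceptions for the general Markov model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general Markov plus invariable sites (GM+I) model is known to be generically identifiable from comparisons of four sequences. We ask what three sequences reveal. With at least three states they determine generic parameters, through rational formulas for the invariable sites that make no reference to a tree.

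Our main result describes how identifiability can fail. Suppose the three Markov matrices have no vanishing minors and, if there are five or more states, are not all equal up to row and column scalings. If a second nonsingular parameter choice gives the same distribution with different invariable sites, then the matrices for two of the taxa, in both choices, arise by evaluation at points of a single curve of arithmetic genus zero or one. For a smooth curve of genus one, all the matrices are elliptic Cauchy matrices of Frobenius. Conversely, generic parameters of this form share their distribution with exactly one other nonsingular complex choice. Both choices can be stochastic, with different proportions of invariable sites.
\end{abstract}

\section{Introduction}

A parameter of a phylogenetic model can be estimated consistently only if the distribution of site patterns determines it. It is useful to know, further, how many sequences must be compared at once, since fast methods of inference work with a few taxa at a time.

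For the general Markov (GM) model the answer is classical. Under nonsingularity conditions, pairs of sequences determine the tree \cite{Steel}, and triples determine the numerical parameters up to relabeling of hidden states \cite{Chang}. When a class of invariable sites is added, Baake \cite{Baake} showed that pairs can fail to distinguish two trees. Allman and Rhodes \cite{AR} then proved that the GM+I model is generically identifiable from quartets, and expressed the invariable site parameters as ratios of determinants. Related results are known for data from which uninformative patterns have been removed \cite{AHR}, and for time-reversible models, where a common rate matrix can be exploited \cite{CH}.

The determinants of \cite{AR} are minors of the flattening along the internal edge of a quartet. They require the quartet topology, and have no counterpart for three taxa. Yet three taxa would be the natural setting for the aim discussed in \cite{SHL,AR}, that of estimating invariable sites without inferring a tree, since for three taxa there is only one tree.

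General theorems on tensors do not settle this case. With $\kappa$ states, a 3-taxon GM+I distribution is a $\kappa\times\kappa\times\kappa$ tensor written as a sum of $2\kappa$ terms of rank one, which is outside the range of Kruskal's theorem \cite{Kruskal}. For large $\kappa$, generic uniqueness follows from work of Chiantini and Ottaviani \cite{CO}. For $\kappa\le5$, and in particular for DNA, a generic tensor of this kind has infinitely many such decompositions. Moreover, a generic statement does not say which parameters are exceptional.

\smallskip

In this paper we ask when three sequences determine the invariable sites, and what goes wrong when they do not. For $\kappa\ge3$ we first give rational formulas that recover generic parameters (Theorem \ref{thm:generic}). They are a short consequence of the commutation relations of \cite{Strassen,AR03}. They also apply to generic time-reversible parameters and, for $\kappa\ge4$, to generic such parameters under a molecular clock.

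The main result, Theorem \ref{thm:main}, concerns the exceptions. We assume that the three Markov matrices have no vanishing minors and, for $\kappa\ge5$, that they are not all equal up to row and column scalings. The competing parameters need only be nonsingular. We show that every coincidence of distributions then comes from a curve of arithmetic genus zero or one. For a smooth curve of genus one, the entries of the Markov matrices are ratios of theta functions. In Section \ref{sec:count} we show that generic parameters of this form have exactly one nonsingular competitor over $\CC$, and we construct examples in which both are stochastic. Such parameters are locally identifiable, but still leave two possible values for the proportion of invariable sites.

\smallskip

Rational and elliptic curves are known sources of non-unique tensor decompositions. Rational curves show that Kruskal's bound is sharp \cite{Derksen}, and elliptic curves account for the two decompositions of a generic $4\times4\times4$ tensor of rank 6 \cite{CO}. Our task is the converse one of producing a curve from a coincidence. In genus zero this is Castelnuovo's lemma, and we use a variant of its form for products of codes, due to Mirandola and Z\'emor \cite{MZ}. In genus one, the closest results we know concern a single configuration of points: the lemma of Eisenbud and Harris on points in uniform position \cite{EH}, and recent work on codes with small squares \cite{Schur}. Here there are three different configurations, and general position is assumed for only two thirds of the points. We obtain the curve from a family of commuting matrices. The construction is in the spirit of Gotzmann's persistence theorem \cite{Gotzmann}, and yields an Ulrich sheaf in the sense of \cite{ES}.

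\section{The GM+I Model on Three Taxa}

Consider the tree with one internal node and leaves $a,b,c$, and let $[\kappa]=\{1,\dots,\kappa\}$ be the set of states. A site is invariable with probability $\delta$, and then has state distribution $\pi_I$. Otherwise the state at the internal node is drawn from a distribution $\pi$, and evolves to the leaves by Markov matrices $M_a,M_b,M_c$.

Put $d=\delta\pi_I$ and $w=(1-\delta)\pi$. The joint distribution $P=(p_{ijk})$ at the leaves is
\begin{equation}\label{eq:model}
P=Q+\diag(d),\qquad Q=\sum_{i=1}^\kappa w_i\,M_a(i,\cdot)\otimes M_b(i,\cdot)\otimes M_c(i,\cdot),
\end{equation}
where $\diag(d)$ has $d_k$ in position $(k,k,k)$ and zeros elsewhere. The vector $d$ determines $\delta$, and determines $\pi_I$ if $\delta>0$. For a tree with more leaves, the marginal distribution on any three of them has this form, with the same $d$.

In the general time-reversible (GTR) submodel, $M_e=\exp(t_eR)$, where $R(i,j)=s_{ij}\pi_j$ for $i\ne j$, the $s_{ij}$ are symmetric, and the rows of $R$ sum to zero. A molecular clock with outgroup $c$ imposes $t_a=t_b\le t_c$.

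\section{Model Identifiability}

It is convenient to allow complex parameters and to drop the conditions on row sums.

\begin{defn}
A \emph{representation} of $P$ is a choice $\mathbf s=(d,w,M_a,M_b,M_c)$ of complex parameters satisfying (\ref{eq:model}), with all $w_i\ne0$ and all three matrices invertible. A \emph{twin} of $\mathbf s$ is a representation $\mathbf s'$ of the same $P$ with $d'\ne d$.
\end{defn}

If $Q$ comes from a representation, then its expression as a sum of $\kappa$ tensors of rank one is unique up to order \cite{Kruskal}. Thus $d$ determines the other parameters, up to label swapping and rescaling of rows, and we count twins with the same $d'$ as one. In particular, nonsingular stochastic parameters with no twin are identifiable among all nonsingular parameters, apart from label swapping and the choice of $\pi_I$ when $\delta=0$.

For $\kappa=2$ there are 9 parameters, while distributions form a space of dimension 7, so generic identifiability fails. \emph{We assume from now on that $\kappa\ge3$.}

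A matrix is \emph{superregular} if all of its minors, of every size, are nonzero. Two matrices are \emph{diagonally equivalent} if they differ by nonzero scalings of rows and columns.

The exceptional matrices will be of the following kind \cite{Frob}. Let $X=\CC/\Lambda$ be an elliptic curve, and $\theta$ the odd theta function with simple zeros on $\Lambda$. Given $2\kappa$ distinct points $x_i,y_k$ of $X$ and $\alpha\notin\Lambda$, put
$$\varphi_k^\alpha(z)=\frac{\theta(z-y_k+\alpha)}{\theta(z-y_k)}.$$

\begin{defn}
A \emph{Frobenius matrix} with nodes $(x,y)$ and shift $\alpha$ is a matrix diagonally equivalent to $\big(\varphi^\alpha_k(x_i)\big)_{i,k\in[\kappa]}$.
\end{defn}

The $\varphi_k^\alpha$ form a basis of sections of the line bundle of degree $\kappa$ whose divisors sum to $\sum y_k-\alpha$. As a section, $\varphi_k^\alpha$ vanishes at $y_m$ exactly when $m\ne k$. Every line bundle of degree $\kappa$ other than $\OO(y_1+\dots+y_\kappa)$ arises in this way.

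Geometrically, then, the rows of a Frobenius matrix are points of an elliptic normal curve in $\PP^{\kappa-1}$ that also passes through the coordinate points. By Abel's theorem, the minor with rows $I$ and columns $J$ vanishes exactly when
\begin{equation}\label{eq:minor}
\alpha+\sum_{i\in I}x_i-\sum_{k\in J}y_k\in\Lambda .
\end{equation}

\section{Generic Identifiability from Three Taxa}

Let $P_k=(p_{ijk})_{i,j}$ be the $k$th slice of $P$. For distinct states $l,k,m$ and any $r\notin\{k,m\}$, define
$$\Phi_{lrkm}(P)=\big(P_k\adj(P_l)P_m-P_m\adj(P_l)P_k\big)(l,r),\qquad
\Psi_{lrkm}=\frac{\partial\Phi_{lrkm}}{\partial p_{lll}}.$$
These polynomials have degrees $\kappa+1$ and $\kappa$.

For an invertible matrix $M$, let $\rho_l(M)$ be the vector with entries $M(i,l)M^{-1}(l,i)$, $i\in[\kappa]$. Its entries sum to 1. It is the $l$th column of the relative gain array of control theory \cite{Bristol}.

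\begin{prop}[Recovery of invariable site parameters]\label{prop:formula}
\leavevmode
\begin{enumerate}
\item For any parameters satisfying (\ref{eq:model}), nonsingular or not, $\Phi_{lrkm}(P)=d_l\,\Psi_{lrkm}(P)$. Thus whenever the denominator is nonzero,
\begin{equation}\label{eq:formula}
\delta\,\pi_I(l)=\frac{\Phi_{lrkm}(P)}{\Psi_{lrkm}(P)} .
\end{equation}
\item Consider a representation in which column $l$ of $M_c$ has no zero. Then $\Psi_{llkm}(P)\neq0$ for some $k,m$ if and only if $\rho_l(M_a)$, $\rho_l(M_b)$, $\rho_l(M_c)$ are linearly independent.
\end{enumerate}
\end{prop}

\begin{proof}
Write $\Phi,\Psi$ for the two polynomials. The slices of $Q$ are $Q_k=M_a^TD_kM_b$, where $D_k$ is diagonal with entries $w_iM_c(i,k)$. Hence
$$Q_k\adj(Q_l)Q_m=\det(M_aM_b)\,M_a^TD_k\adj(D_l)D_mM_b$$
is symmetric in $k$ and $m$, and $\Phi(Q)=0$.

Row $l$ and column $r$ of $P_k$ and $P_m$ contain no entry $p_{iii}$. So $p_{lll}$ is the only such entry occurring in $\Phi$, and it occurs with degree at most one. Therefore $\Psi(P)=\Psi(Q)$ and $\Phi(P)=\Phi(Q)+d_l\Psi(Q)$, which proves (1).

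Under the hypothesis of (2), $Q_l$ is invertible. If $E$ is the matrix unit at $(l,l)$, then
$$\adj(Q_l+tE)=\adj(Q_l)+t\det(Q_l)\big(Q_l^{-1}(l,l)\,Q_l^{-1}-Q_l^{-1}EQ_l^{-1}\big).$$
Since $Q_kQ_l^{-1}Q_m$ is symmetric in $k$ and $m$, this gives
\begin{equation}\label{eq:psi}
\Psi(P)=-\det(Q_l)\,(u_kv_m-u_mv_k),
\end{equation}
where, with $z_{ik}=M_c(i,k)/M_c(i,l)$,
\begin{align*}
u_k&=(Q_kQ_l^{-1})(l,l)=\sum_i M_a(i,l)M_a^{-1}(l,i)\,z_{ik},\\
v_k&=(Q_l^{-1}Q_k)(l,r)=\sum_i M_b(i,r)M_b^{-1}(l,i)\,z_{ik}.
\end{align*}
The linear map $\xi\mapsto(\sum_i\xi_iz_{ik})_{k\ne l}$ has rank $\kappa-1$, and its kernel is spanned by $\rho_l(M_c)$. For $r=l$ it sends $\rho_l(M_a)$ to $u$ and $\rho_l(M_b)$ to $v$. So $u$ and $v$ are independent exactly when the three vectors $\rho_l$ are.
\end{proof}

\begin{thm}\label{thm:generic}
In each of the following 3-taxon models, for parameters outside a set of measure zero, every $d_l$ is given by a formula (\ref{eq:formula}):
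\begin{enumerate}
\item GM+I, with $\kappa\ge3$;
\item GTR+I, with $\kappa\ge3$;
\item GTR+I with a molecular clock, with $\kappa\ge4$.
\end{enumerate}
Such parameters are identifiable, up to label swapping, among all GM+I parameters.
\end{thm}

\begin{proof}
Each $\Psi_{lrkm}$ is an analytic function of the parameters. So for each $l$ it is enough to show that one of them is not identically zero.

For (2), and hence (1), order the states as $l=i_0,i_1,i_2,\dots$, and let $R$ generate the symmetric random walk on this path. Entry $i_j$ of $\rho_l(e^{tR})$ vanishes to order exactly $2j$ at $t=0$. Entries $i_0,i_1,i_2$ are therefore linearly independent functions of $t$. Thus the three vectors $\rho_l$ are independent for suitable $t_a,t_b,t_c>0$, and Proposition \ref{prop:formula} applies.

For (3), take $l,r,k,m$ distinct, and choose $R$ with positive off-diagonal entries such that $R(l,m)R(r,k)\ne R(l,k)R(r,m)$. Fix $t_c>0$ small enough that $z_{lm}z_{rk}\ne z_{lk}z_{rm}$, and let $t_a=t_b=t$ tend to 0. Then $u_k=z_{lk}+O(t)$ and $v_k=tR(l,r)(z_{lk}-z_{rk})+O(t^2)$. Hence
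$$u_kv_m-u_mv_k=tR(l,r)(z_{lm}z_{rk}-z_{lk}z_{rm})+O(t^2),$$
and (\ref{eq:psi}) is nonzero for small $t>0$.

Finally, by Proposition \ref{prop:formula}(1), all parameters giving the distribution $P$ have the same $d$, and so the same $Q$.
\end{proof}

For generic GM+I parameters on a binary tree with $n\ge3$ leaves, we can thus find $d$ from a single triple and subtract it from every 3-taxon marginal. The results of \cite{Steel,Chang} for the GM model then give the following.

\begin{cor}
For $\kappa\ge3$ and binary trees, the 3-taxon marginals generically determine the tree and, up to label swapping, all numerical parameters of the GM+I model.
\end{cor}

\section{Non-identifiability and Curves of Genus at Most One}\label{sec:curves}

Let $\mathbf s$ be a representation and $\mathbf s'$ a twin. We view their difference as a linear relation among tensors of rank one. Let $H$ and $H'$ be disjoint copies of $[\kappa]$, indexing the hidden states of $\mathbf s$ and $\mathbf s'$. Put
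$$K=\{k\mid d_k\ne d'_k\},\qquad Y=H\sqcup K,\qquad Z=Y\sqcup H'.$$
To each $p\in Z$ we attach vectors $a(p),b(p),c(p)\in\CC^\kappa$ and a weight $\omega(p)\ne0$:
\begin{itemize}
\item for $p\in H$, the $p$th rows of $M_a,M_b,M_c$, with weight $w_p$;
\item for $p\in K$, three copies of the $p$th standard basis vector, with weight $d_p-d_p'$;
\item for $p\in H'$, the $p$th rows of $M'_a,M'_b,M'_c$, with weight $-w'_p$.
\end{itemize}
Equality of the two distributions says that
\begin{equation}\label{eq:rel}
\sum_{p\in Z}\omega(p)\,a(p)\otimes b(p)\otimes c(p)=0 .
\end{equation}

Let $A,B,C\subset\CC^Z$ be the $\kappa$-dimensional spaces spanned by the coordinate functions of $a,b,c$. For spaces of functions $S,S'$, we write $S_W$ for the restriction of $S$ to a subset $W$, and $SS'$ for the span of pointwise products. Orthogonal complements in $\CC^W$ refer to the form $\langle u,v\rangle_W=\sum_{p\in W}\omega(p)u(p)v(p)$. Then (\ref{eq:rel}) says that $AC\subseteq B^\perp$.

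Since $M_b'$ is invertible, $B$ has a basis $\{g_j\}_{j\in H'}$ restricting to the standard basis of $\CC^{H'}$. By (\ref{eq:rel}),
\begin{equation}\label{eq:rankone}
\langle g_jf,h\rangle_Y=w'_j\,f(j)\,h(j)\qquad (f\in A,\ h\in C).
\end{equation}
In particular, \emph{a bilinear relation between $A$ and $C$ that holds on $Y$ holds on all of $Z$.}

\medskip

We use some terms from coding theory. An $r$-dimensional space $S\subseteq\CC^W$ is \emph{MDS} if each nonzero element has at most $r-1$ zeros. Equivalently, the evaluations at any $r$ points are independent. Orthogonal complements of MDS spaces are MDS.

The space $S$ is \emph{Reed--Solomon in} $x\in\CC^W$ if $x$ is injective and $S=\{u\,\phi(x)\mid\deg\phi<r\}$ for some $u$ without zeros. In that case $S^\perp$ is also Reed--Solomon in $x$.

We write $S\approx S'$ if $S'=uS$ for some $u$ without zeros. For MDS spaces this means that the two configurations of evaluation functionals, labeled by $W$, are projectively equivalent.

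\emph{For the rest of this section, $M_a,M_b,M_c$ are superregular.} Thus $A_Y,B_Y,C_Y$ are MDS. When $K=[\kappa]$, we have $A_Y\approx C_Y$ exactly when $M_a$ and $M_c$ are diagonally equivalent.

\subsection{Three lemmas}

The first lemma is a variant of \cite[Lemma 4.4]{MZ}.

\begin{lem}\label{lem:RS}
Let $S\subset\CC^W$ be MDS of dimension $r\ge2$, with $|W|\ge r+2$. Suppose $x\in\CC^W$ differs from each constant function in at least two points, and $\dim(S+xS)\le r+1$. Then $S$ is Reed--Solomon in $x$.
\end{lem}

\begin{proof}
Imposed in turn on $u\in S$, each of the conditions $xu\in S,\dots,x^{r-1}u\in S$ lowers the dimension by at most one. So some $u\ne0$ satisfies them all.

Suppose $u,xu,\dots,x^{r-1}u$ are dependent. Their span is then stable under $x$, so $(x-\lambda)v=0$ for some constant $\lambda$ and some nonzero $v\in S$. The support of $x-\lambda$ therefore has size $m$ with $2\le m\le r-1$. As $S$ is MDS, $(x-\lambda)S$ consists of all functions supported on these $m$ points, and it meets $S$ in dimension $\max(0,r-|W|+m)$. Hence
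$$\dim(S+xS)=r+\min(m,|W|-r)\ge r+2,$$
a contradiction.

So the $x^iu$ form a basis of $S$. Since any two evaluations on $S$ are independent, $u$ has no zeros and $x$ is injective.
\end{proof}

\begin{lem}\label{lem:pencil}
Let $S,S'\subset\CC^W$ be MDS of dimension $\kappa$.
\begin{enumerate}
\item If $|W|>\kappa$, $u\neq0$ and $uS'\subseteq S$, then $S'\approx S$.
\item If $|W|=2\kappa$, $S'\not\approx S$ and $S'\not\approx S^\perp$, then $\CC^W=h_0S\oplus h_1S$ for some $h_0,h_1\in S'$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Suppose $u(p)\ne0=u(q)$. Choose a nonzero $h\in S'$ vanishing at $\kappa-1$ points other than $p$ and $q$. Then $uh\in S$ is nonzero at $p$ and has $\kappa$ zeros, which is impossible. So $u$ has no zeros.

(2) Suppose there is no such pair. Fix $T\subset W$ with $|T|=\kappa-2$, and put $V=W\smallsetminus T$. Let $S(T)$ and $S^\perp(T)$ be the 2-dimensional subspaces of $S$ and $S^\perp$ that vanish on $T$. In $\CC^V$, their orthogonal complements are $(S^\perp)_V$ and $S_V$, respectively. Choose $h_0\in S'$ whose zero set is exactly $T$.

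For each $h\in S'$ without zeros, there is a relation $h_0f=hf'$ with $f,f'\in S$ not both zero. Then $f'\in S(T)$, and $f'\neq0$, since otherwise $f$ would vanish on $V$. As $hf'/h_0=f$ on $V$, the bilinear form
$$S(T)\times S^\perp(T)\to\CC,\qquad (f',v)\mapsto\langle hf'/h_0,\,v\rangle_V$$
is singular. By continuity it is singular for every $h\in S'$.

A linear space of singular $2\times2$ matrices has a common left kernel vector or a common right kernel vector. So either $(f'/h_0)S'_V\subseteq S_V$ for some nonzero $f'$, or $(v/h_0)S'_V\subseteq(S^\perp)_V$ for some nonzero $v$. By (1), on every subset of size $\kappa+2$ the space $S'$ is equivalent to $S$ or to $S^\perp$.

We show by induction that this holds on every subset of size $m\ge\kappa+3$ as well. Among its subsets of size $m-1$, two satisfy the same alternative. These two share at least $\kappa+1$ points, which contain a projective frame. The two projective equivalences therefore agree, and give an equivalence on the union. Taking $m=2\kappa$ contradicts the hypothesis.
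\end{proof}

\begin{lem}\label{lem:curve}
Let $X\subset\PP^{\kappa-1}$ be a connected reduced curve with components $X_i$, and let $r_i$ be positive integers with $\sum r_i\deg X_i=\kappa$. Suppose $X$ contains $2\kappa$ points, any $\kappa$ of which are independent. Then all $r_i=1$, and $X$ is one of the following:
\begin{itemize}
\item an integral curve;
\item the union of a rational normal curve and a line;
\item a union of three lines, with $\kappa=3$.
\end{itemize}
Its arithmetic genus is $0$ or $1$.
\end{lem}

\begin{proof}
A component of degree $e\le\kappa-2$ spans at most a $\PP^e$, so it contains at most $e+1$ of the points. If every component is of this kind, then $2\kappa\le\sum(\deg X_i+1)\le2\kappa$. This forces $\kappa$ lines, all with $r_i=1$, containing disjoint pairs of the points. Two of the lines meet, so four of the points are coplanar. Hence $\kappa=3$, and $X$ is a plane cubic.

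Otherwise some component has degree at least $\kappa-1$, and then all $r_i=1$. If this component has degree $\kappa$, it is all of $X$. It is nondegenerate, so it has arithmetic genus at most 1 by Castelnuovo's bound.

If it has degree $\kappa-1$, the other component is a line, which contains at most two of the points. So the first component is nondegenerate, and is a rational normal curve. Being cut out by quadrics, it meets the line in a scheme of length 1 or 2. The genus is accordingly 0 or 1.
\end{proof}

\subsection{Genus zero}

\begin{prop}\label{prop:zero}
We have $|K|\ge\kappa-1$. If $\dim(AC)_Y<2\kappa$, which is automatic when $|K|=\kappa-1$, then $\dim AC=2\kappa-1$. In that case there are parameterized rational normal curves $\nu_a,\nu_c:\PP^1\to\PP^{\kappa-1}$ and points $t_p\in\PP^1$ with
$$[a(p)]=\nu_a(t_p),\qquad [c(p)]=\nu_c(t_p)\qquad\text{for all }p\in Z.$$
\end{prop}

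\begin{proof}
Suppose $\mu\in\CC^Y$ has $m$ nonzero values. By Sylvester's rank inequality and the MDS property, the form $\langle\mu f,h\rangle_Y$ on $A\times C$ has rank at least $\min(m,2\kappa-m)$. By (\ref{eq:rankone}), each $g_j$ therefore has either exactly one nonzero value on $Y$, or at least $2\kappa-1$.

If $|K|\le\kappa-2$, the first alternative holds for every $j$, so $B_Y$ is supported on at most $\kappa$ points. This is impossible, since $|Y|>\kappa$ and no $b(p)$ is zero. Hence $|K|\ge\kappa-1$.

Let $A_j=\{f\in A_Y\mid \text{the extension of $f$ to $Z$ vanishes at }j\}$. This space has dimension $\kappa-1$, and $g_jA_j\subseteq C_Y^\perp$ by (\ref{eq:rankone}). We claim that $A_Y$ and $C_Y$ are Reed--Solomon in a common $x$. Write $g_1,g_2$ for two of the $g_j$, restricted to $Y$.

Suppose first that $|Y|=2\kappa-1$. Every nonzero element of $B_Y$ has at least $\kappa$ nonzero values, so $g_1$ and $g_2$ have no zeros. By dimensions, $g_1A_1=C_Y^\perp=g_2A_2$. With $x=g_1/g_2$ we get $A_1+xA_1\subseteq A_Y$. Each $g_1-\lambda g_2$ has at least two nonzero values, so Lemma \ref{lem:RS} applies to the MDS space $A_1=g_1^{-1}C_Y^\perp$. It follows that $A_1$ is Reed--Solomon in $x$, and hence so are $A_Y=A_1+xA_1$ and $C_Y=(g_1A_1)^\perp$.

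Suppose next that $|Y|=2\kappa$. Some $\mu\ne0$ is orthogonal to $(AC)_Y$, and by the rank bound it has no zeros. So $\mu A_Y=C_Y^\perp$. For $x_j=g_j/\mu$ we have $x_jA_j\subseteq A_Y$, and so $\dim(A_Y+x_jA_Y)\le\kappa+1$. If $x_1$ and $x_2$ were each constant away from one point, a nontrivial combination of $g_1$ and $g_2$ would have at least $2\kappa-2\ge\kappa$ zeros. So Lemma \ref{lem:RS} applies to one of them. Thus $A_Y$ and $C_Y=(\mu A_Y)^\perp$ are Reed--Solomon in the same $x$, proving the claim.

Now choose bases $f_i$ of $A$ and $h_i$ of $C$ that restrict to $ux^i$ and $vx^i$ on $Y$, for $0\le i<\kappa$. The relations $f_{i+1}h_m=f_ih_{m+1}$ hold on $Y$, and hence on $Z$. So at each $p\in Z$, the matrix $\big(f_i(p)h_m(p)\big)$ is a Hankel matrix of rank one. Both of its factors are then proportional to $(1,t_p,\dots,t_p^{\kappa-1})$ for a single $t_p\in\PP^1$. Finally, $\dim AC=\dim(AC)_Y=2\kappa-1$.
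\end{proof}

\subsection{Genus one}

It remains to treat the case
\begin{equation}\label{eq:full}
\dim(AB)_Y=\dim(AC)_Y=\dim(BC)_Y=2\kappa .
\end{equation}
Here $|Y|=2\kappa$ and $|Z|=3\kappa$, so $AC=B^\perp$.

Given a sheaf $\FF$ and a point of its support, an \emph{evaluation} at that point is the map on $H^0(\FF)$ induced by a nonzero linear functional on the fiber. For a line bundle this is ordinary evaluation, up to scale.

\begin{prop}\label{prop:one}
Assume (\ref{eq:full}), and that $M_c$ is diagonally equivalent to neither $M_a$ nor $M_b$. Then the points $[c(p)]$, $p\in Z$, lie on a connected reduced curve $X\subset\PP^{\kappa-1}$ of degree $\kappa$ and arithmetic genus one. There is a torsion-free sheaf $\FF$ of rank one on $X$, with $H^0(\FF)=A$, such that each $f\mapsto f(p)$ is an evaluation at $[c(p)]$.
\end{prop}

\begin{proof}
\emph{Step 1: two direct sums.} By (\ref{eq:full}), $C_Y\not\approx A_Y^\perp$. By hypothesis, $C_Y\not\approx A_Y$. So Lemma \ref{lem:pencil}(2) gives $h_0,h_1\in C$ with
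$$AC=h_0A\oplus h_1A.$$

Next we show that $ACC=\CC^Z$. If $u\perp ACC$, then $uC\subseteq(AC)^\perp=B$. Since $C_Y\not\approx B_Y$, Lemma \ref{lem:pencil}(1) shows that $u$ vanishes on $Y$. An element of $B$ vanishing on $Y$ is zero, so $uC=0$ and $u=0$.

But $ACC=h_0^2A+h_0h_1A+h_1^2A$, and $\dim\CC^Z=3\kappa$. Therefore the map
\begin{equation}\label{eq:three}
A^3\to\CC^Z,\qquad(f_0,f_1,f_2)\mapsto h_0^2f_0+h_0h_1f_1+h_1^2f_2
\end{equation}
is bijective.

\smallskip
\emph{Step 2: commuting matrices.} For $h\in C$, define endomorphisms $U_h,V_h$ of $A$ by
$$hf=h_0\,U_hf+h_1\,V_hf .$$
Let $L_h=sU_h+tV_h$ act on the graded free $\CC[s,t]$-module $N=A\otimes\CC[s,t]$. The substitution $s\mapsto h_0$, $t\mapsto h_1$ defines a map $\epsilon:N\to\CC^Z$ with $\epsilon(L_hn)=h\,\epsilon(n)$.

By (\ref{eq:three}), $\epsilon$ is injective in degree 2. So $L_hL_{h'}=L_{h'}L_h$ on $A$, and hence on $N$. Thus $N$ is a graded module over $\operatorname{Sym}C$, the coordinate ring of the space $\PP^{\kappa-1}$ containing the points $[c(p)]$. The elements $h_0$ and $h_1$ act as $s$ and $t$.

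Let $\FF$ be the sheaf associated to $N$, and $X$ its reduced support. The projection $(h_0:h_1)$ is a finite map $X\to\PP^1$, and it pushes $\FF$ forward to $A\otimes\OO_{\PP^1}$. Consequently:
\begin{itemize}
\item $\FF$ has pure dimension one and is globally generated;
\item $H^0(\FF)=A$ and $\chi(\FF)=\kappa$;
\item $\sum r_i\deg X_i=\kappa$, where $r_i$ is the generic length of $\FF$ along the component $X_i$.
\end{itemize}

For $p\in Z$, consider the map sending a homogeneous $n\in N$ to $\epsilon(n)(p)\,\tau^{\deg n}$. It is a module homomorphism from $N$ to the coordinate ring $\CC[\tau]$ of the point $[c(p)]$, and it is onto because $a(p)\ne0$. So $[c(p)]\in X$, and $f\mapsto f(p)$ is an evaluation there.

\smallskip
\emph{Step 3: the curve.} The sheaf $\FF$ is not a direct sum of two nonzero sheaves whose supports share at most one point. Indeed, each summand would have a nonzero section. Between them, these two sections would vanish on at least $2\kappa-1$ points of $Y$, whereas each has at most $\kappa-1$ zeros there.

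In particular $X$ is connected, so Lemma \ref{lem:curve} applies. All $r_i$ equal 1, so by purity $\FF$ is a torsion-free $\OO_X$-module of rank one. It remains to exclude genus zero.

\smallskip
\emph{Step 4: the genus.} Suppose the genus is zero. Then either $X\cong\PP^1$, or $X$ is a rational normal curve $X_0$ and a line meeting in one node. We claim that $\FF=\xi^*\OO(\kappa-1)$ for a morphism $\xi:X\to\PP^1$ of degree one.

This is clear in the first case, since $\chi(\FF)=\kappa$. In the second, $\FF$ is locally free at the node, because otherwise it would split as a direct sum over the two components. Its degrees on the components are nonnegative and sum to $\kappa-1$. Since $X_0$ contains at least $\kappa$ of the points $[c(p)]$ with $p\in Y$, restriction to $X_0$ is injective on $H^0(\FF)$. The degrees are therefore $\kappa-1$ and $0$, and we take $\xi$ to contract the line.

Choose a coordinate on $\PP^1$ in which all the values $x(p)=\xi([c(p)])$ are finite. Then $A_Y$ is Reed--Solomon in $x$. The space $AC+xAC$ consists of values of sections of $\FF(1)\otimes\xi^*\OO(1)$. This line bundle has degree $2\kappa$, and nonnegative degree on each component, so its sections form a space of dimension $2\kappa+1$.

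As $AC=B^\perp$ has dimension $2\kappa$, the form $\langle xv,g\rangle_Z$ on $B^\perp\times B$ has rank at most one. This means that $\dim(B+xB)\le\kappa+1$. By Lemma \ref{lem:RS}, $B_Y$ is Reed--Solomon in $x$. But then $\dim(AB)_Y=2\kappa-1$, contrary to (\ref{eq:full}).
\end{proof}

We can now state and prove the main result.

\begin{thm}\label{thm:main}
Let $\kappa\ge3$, and let $\mathbf s$ be a representation whose three matrices are superregular. If $\kappa\ge5$, assume also that they are not all diagonally equivalent. Let $\mathbf s'$ be any twin of $\mathbf s$. Then $d_k\ne d_k'$ for all but at most one state $k$. After a permutation of the taxa, one of the following holds.
\begin{enumerate}
\item[(i)] The pairs $([a(p)],[c(p)])$, $p\in Z$, lie on a rational curve $t\mapsto(\nu_a(t),\nu_c(t))$, where $\nu_a$ and $\nu_c$ are rational normal curves. The space $B$ has codimension at most one in $(AC)^\perp$.
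\item[(ii)] We have $d_k\ne d'_k$ for all $k$. The points $[c(p)]$, $p\in Z$, lie on a connected reduced curve $X$ of degree $\kappa$ and arithmetic genus one. The vectors $a(p)$ are evaluations at these points of a basis of sections of a torsion-free sheaf of rank one, and $B=(AC)^\perp$.
\end{enumerate}
If the curve $X$ in (ii) is smooth, then there are $3\kappa$ distinct points $x_i,x'_i,y_i\in X=\CC/\Lambda$ and shifts $\alpha_a,\alpha_b,\alpha_c$ with the following property. For each $e\in\{a,b,c\}$, the matrices $M_e$ and $M_e'$ are Frobenius matrices with shift $\alpha_e$ and nodes $(x,y)$ and $(x',y)$, respectively. Moreover,
\begin{equation}\label{eq:abel}
\alpha_a+\alpha_b+\alpha_c+\sum_i(x_i-y_i)+\sum_i(x_i'-y_i)\in\Lambda .
\end{equation}
\end{thm}

\begin{proof}
Proposition \ref{prop:zero} gives the first claim, and gives (i) if (\ref{eq:full}) fails. So assume (\ref{eq:full}). If the three matrices are not all diagonally equivalent, then one of them is equivalent to neither of the others. Calling it $M_c$, we obtain (ii) from Proposition \ref{prop:one}.

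Suppose instead that they are all equivalent, so that $\kappa\le4$. There is an isomorphism $\iota:C\to A$ given on $Y$ by multiplication by a fixed function. The relation $\iota(h)h'=\iota(h')h$ holds on $Y$, and hence on $Z$. It follows that $A\approx C$ on all of $Z$, and so $\dim CC=2\kappa$.

For $\kappa=3$, let $X$ be a plane cubic through the nine points $[c(p)]$. For $\kappa=4$, the points lie on two independent quadrics. These are irreducible, since two planes contain at most six of the eight points from $Y$, and we let $X$ be their intersection. In both cases $X$ is a connected curve of degree $\kappa$ and arithmetic genus one, without embedded points. It is reduced by Lemma \ref{lem:curve}, and (ii) holds with $\FF=\OO_X(1)$.

Finally, let $X$ be smooth. Then $A$ and $C$ are the spaces of values of the line bundles $L_a=\FF$ and $L_c=\OO_X(1)$, both of degree $\kappa$. The $3\kappa$ points are distinct. Otherwise $B=(AC)^\perp$ would contain a nonzero function supported on two points, and this function would have at least $\kappa$ zeros in $Y$.

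By dimensions, $AC$ is the space of values of $H^0(L_a\otimes L_c)$. By the residue theorem, $B=(AC)^\perp$ is then, up to nonzero scalings of coordinates, the space of values of sections of
$$L_b=\OO(Z)\otimes L_a^{-1}\otimes L_c^{-1}.$$
Write $x_i,x_i',y_i$ for the points of $X$ indexed by $H,H',K$. No nonzero section of $L_e$ vanishes at all the $y_k$, so $L_e\not\cong\OO(\sum y_k)$. The $k$th coordinate function vanishes at every $y_m$ with $m\neq k$, and so is a multiple of $\varphi_k^{\alpha_e}$. This gives the Frobenius form. The isomorphism $L_a\otimes L_b\otimes L_c\cong\OO(Z)$ gives (\ref{eq:abel}).
\end{proof}

\section{Counting Twins}\label{sec:count}

Both cases of Theorem \ref{thm:main} occur, and they behave differently.

\begin{rem}
For case (i), choose $3\kappa$ distinct numbers $t_p$. Let $A=C$ consist of the polynomials of degree less than $\kappa$, and let $B$ be a generic $\kappa$-dimensional space of polynomials of degree at most $\kappa$. Use the bases dual to the points of $K$.

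With $\omega(p)=\prod_{q\ne p}(t_p-t_q)^{-1}$, relation (\ref{eq:rel}) holds, since the products have degree at most $3\kappa-2$. Adding a small multiple of $\prod_{p\in H}(t-t_p)$ to $\prod_{p\in H'}(t-t_p)$ moves $H'$ without changing the weights on $H$. So these parameters have a continuum of twins.
\end{rem}

In the elliptic case the twin is generically unique. We use the base-point-free pencil trick \cite[Ch.~III]{ACGH}: if sections $h_0,h_1$ of a line bundle $L'$ have no common zero, then the map $H^0(L)^2\to H^0(L\otimes L')$ that they define has kernel isomorphic to $H^0(L\otimes L'^{-1})$.

\begin{thm}\label{thm:count}
Let $M_a,M_b,M_c$ be invertible Frobenius matrices with common nodes $(x,y)$ and shifts $\alpha_a,\alpha_b,\alpha_c$. Put $\sigma=\sum(x_i-y_i)$, and suppose that none of
\begin{gather*}
\alpha_c-\alpha_a,\qquad \alpha_c-\alpha_b,\qquad 2\sigma+\alpha_a+\alpha_b+\alpha_c,\\
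\sigma+\alpha_a+\alpha_b,\qquad \sigma+\alpha_a+\alpha_c,\qquad \sigma+\alpha_b+\alpha_c
\end{gather*}
lies in $\Lambda$. Then a representation with these matrices has at most one twin. For generic $w$ it has exactly one.
\end{thm}

\begin{proof}
Let $L_a,L_b,L_c$ be the corresponding line bundles, and identify $A,B,C$ with their spaces of sections. Put
$$L=L_a\otimes L_b\otimes L_c,\qquad G=L\big(-\textstyle\sum x_i-\sum y_k\big).$$
The hypotheses say that $L_c$ is isomorphic to neither $L_a$ nor $L_b$, and that $G$ is isomorphic to none of $\OO(\sum x_i)$, $L_a$, $L_b$, $L_c$. By the pencil trick, $AC=H^0(L_a\otimes L_c)$ and $ABC=H^0(L)$.

Consider a twin, and let $j\in H'$. By (\ref{eq:rankone}), there is a nonzero functional $\phi$ on $H^0(L_a\otimes L_c)$ with $\phi(fh)=f(j)h(j)$. It annihilates $AC_j$, where $C_j=\{h\in C\mid h(j)=0\}$. If $C_j$ had no base point, the pencil trick would give $AC_j=H^0(L_a\otimes L_c)$, which is impossible.

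So $C_j=H^0(L_c(-x_j'))$ for a unique point $x_j'\in X$. Since $L_c(-x_j')$ has no base point, the pencil trick shows that $AC_j$ has dimension at least $2\kappa-1$. Hence $\phi$ is a multiple of evaluation at $x'_j$. The same argument applies with $b$ in place of $a$. Thus $a(j),b(j),c(j)$ are, up to scale, the images of the single point $x_j'$.

Now (\ref{eq:rel}) is a linear relation among evaluations of $H^0(L)$ at no more than $3\kappa$ points. It stays nontrivial when coincident points are merged, since otherwise $H'$ would cancel $H$ and we would have $Q'=Q$. By Riemann--Roch, the points $x_i,y_i,x_i'$ are therefore distinct and form a divisor of $L$, and the relation is unique up to scale.

Fix a section $\tau_0$ with divisor $\sum x_i+\sum y_k$. For a suitably scaled $\tau\in H^0(G)$ with divisor $\sum x'_j$, the relation must then be
\begin{equation}\label{eq:res}
\sum_{p}\operatorname{Res}_p\frac{\psi\,dz}{\tau_0\,\tau}=0\qquad(\psi\in H^0(L)).
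\end{equation}
In particular $w_i=\lambda_i/\tau(x_i)$, where the nonzero constants $\lambda_i$ do not depend on the twin. Since $G\not\cong\OO(\sum x_i)$, evaluation at the $x_i$ is an isomorphism $H^0(G)\to\CC^\kappa$. So $w$ determines $\tau$, and $\tau$ determines the twin.

Conversely, generic $w$ corresponds to generic $\tau$, whose zeros are simple and avoid the $x_i$ and $y_k$. These zeros have independent images under each $L_e$, because $G\not\cong L_e$. Then (\ref{eq:res}) provides a twin.
\end{proof}

Twins are not merely an effect of allowing complex parameters.

\begin{prop}\label{prop:real}
For every $\kappa\ge3$, there is a 3-taxon distribution with exactly two representations. Both are stochastic, with positive superregular Markov matrices, and they have different proportions of invariable sites.
\end{prop}

\begin{proof}
Take a rectangular lattice with real period $\pi$, so that $\theta$ is real on the real line and positive on $(0,\pi)$. Let $(2\kappa+5)\varepsilon<\pi$, and choose
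$$0<y_1<\dots<y_\kappa<x_1<x_1'<x_2<x_2'<\dots<x_\kappa<x_\kappa'<\varepsilon .$$
With $\sigma=\sum(x_i-y_i)$ and $\sigma'=\sum(x_i'-y_i)$, put
$$\alpha_a=\varepsilon,\qquad\alpha_b=2\varepsilon,\qquad\alpha_c=-3\varepsilon-\sigma-\sigma'.$$
The functions $\varphi_k^{\alpha_a}$, $\varphi_k^{\alpha_b}$ and $-\varphi_k^{\alpha_c}$ are positive at every $x_i$ and $x'_i$. Normalizing rows gives six positive Markov matrices. They are superregular, since each quantity in (\ref{eq:minor}) is real, nonzero, and less than $\pi$ in absolute value. The hypotheses of Theorem \ref{thm:count} hold for the same reason.

Now let
$$\Omega(z)=\frac{\prod_k\theta(z-y_k)^2}{\prod_i\theta(z-x_i)\,\theta(z-x'_i)} .$$
By the choice of $\alpha_c$, each product $\Omega\,\varphi_k^{\alpha_a}\varphi_l^{\alpha_b}(-\varphi_m^{\alpha_c})$ is an elliptic function. Its poles are the $x_i$ and $x_i'$, together with $y_k$ when $k=l=m$. Because the nodes interlace, its residues are negative at the $x_i$ and positive at the $x_i'$. The residue at $y_k$, when present, is
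$$\frac{-\theta(\alpha_a)\theta(\alpha_b)\theta(\alpha_c)}{\theta'(0)}\cdot
\frac{\prod_{n\ne k}\theta(y_k-y_n)^2}{\prod_i\theta(y_k-x_i)\,\theta(y_k-x_i')}>0 .$$

The residues sum to zero, so $Q=Q'+\diag(\Delta)$, where $Q$ and $Q'$ have positive weights and every $\Delta_k>0$. Add any nonnegative diagonal tensor to both sides, and scale to total mass 1. This gives two stochastic representations with $\delta'>\delta$. By Theorem \ref{thm:count} there are no others.
\end{proof}

If the added diagonal tensor is zero, then $\delta=0$. Thus three sequences evolving with no invariable sites at all can have exactly the distribution of three sequences with a positive proportion of them.

\section{Estimating Invariable Sites Parameters}

Formula (\ref{eq:formula}) can be applied to any three sequences in an alignment, in any order, with no knowledge of the tree. If its denominator is nonzero at the true distribution, substituting empirical frequencies gives a consistent estimator of $\delta\pi_I(l)$. The denominator involves only non-constant patterns, so this condition can be examined before $\delta$ is estimated.

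We make no claim about statistical efficiency. When edges are short, the three vectors $\rho_l$ of Proposition \ref{prop:formula} are all close to the same standard basis vector. The denominators are then small, and some way of combining many formulas and many triples would be needed in practice.

Our description of the exceptions has limits. We have counted twins in the genus one case only for smooth curves, and we have not determined in general when a twin is stochastic. For $\kappa\ge5$, Theorem \ref{thm:main} omits three diagonally equivalent matrices, which is the symmetric situation of \cite{EH,Schur}. It also omits matrices with vanishing minors, and these include examples of interest.

For instance, take $\kappa=4$, a uniform $\pi$, and the same Jukes--Cantor matrix on all three edges. If $r$ is the ratio of its diagonal to its off-diagonal entries, then
$$\frac{p_{112}}{p_{123}}=\frac{r^2+r+2}{3r+1}.$$
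Up to scale, this ratio determines all the non-constant pattern frequencies. It equals $7/5$ for both $r=3$ and $r=1/5$, so these two values give twins. The rows of both matrices, together with the coordinate points, lie on the four lines joining $(1,1,1,1)$ to the coordinate points of $\PP^3$. This is again a curve of degree 4 and arithmetic genus one. It would be interesting to know whether, in a suitable form, Theorem \ref{thm:main} extends to all positive nonsingular Markov matrices.

\end{document}
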